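\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\uk}{\underline{k}}
\newcommand{\te}{\tilde{e}}
\newcommand{\he}{\hat{e}}

\title{The Incumbent Currency's Advantage with Symmetric Users:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
\citet{KP} state that, with symmetric users, two currency issuers share the market below a cost threshold and the incumbent is a monopolist above it. We show that this is false under their assumptions: a higher cost can turn monopoly into sharing. We then give a short proof of a corrected theorem, without derivatives. For continuous, strictly increasing liquidity and cost functions, and under their standing condition on users, we find the equilibrium at every cost at which a monopoly can be profitable. The lowest threshold above which monopoly persists rises strictly with market size, rises weakly with exchange rate risk, and falls weakly with network integration. The market is shared everywhere below this threshold if liquidity is concave and cost is log-convex, as in their numerical examples. Log-convexity cannot be weakened to convexity of any fixed positive power of the cost.

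\vspace{1ex}
\noindent\textbf{Keywords:} currency competition; trade network; entry deterrence; monotone comparative statics

\vspace{1ex}
\noindent\textbf{JEL Classification:} C72; D85; F33; L13.
\end{abstract}

\clearpage

\section{Introduction}

World trade is settled in very few currencies, and the leading one is seldom displaced. China's growth as a trading nation has not given the renminbi a role comparable to that of the dollar. One possible reason is strategic: the issuer that arrives first may supply so much liquidity that a rival cannot recover the cost of competing.

When does an incumbent choose to do so? \citet{KP} study this question in a game in which two issuers commit to liquidity in turn, after which users in a trade network divide their payments between the currencies. Their main result on the incumbent advantage, Proposition 1, concerns symmetric users. It asserts that the economy passes through three regimes as the weight $k$ on the issuers' costs rises: equal sharing below a threshold $\uk$, monopoly with positive commitment between $\uk$ and $\bar k$, and monopoly with zero commitment above $\bar k$. It adds that $\uk$ increases with exchange rate risk and with market size. Their proof introduces four auxiliary thresholds, differentiates the gain from deterrence, and counts the crossings of two payoff curves. Risk, market size and network integration then receive separate arguments.

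Our proof rests on one test and one comparison. The test says that the incumbent excludes its rival exactly when this costs at most half the market more than sharing does. The comparison measures commitments by the money spent on them. If an extra outlay buys a larger lead in one game than in another, then exclusion carries over to that game, because either the old outlay still works or sharing has become unprofitable. This one comparison orders the regimes and signs the effects of risk and of the network. The effect of market size follows by rescaling.

The theorem cannot be proved exactly as printed. With two users, linear liquidity and quadratic cost, we find monopoly at $k=2/3$ and sharing at $k=1$. Our version differs from the printed one as follows.
\begin{enumerate}
\item Sharing at \emph{every} $k<\uk$ requires a further condition. We use one that holds when liquidity is concave and cost is log-convex, and we show that convexity of a positive power of the cost would not suffice. Without the condition, the test still gives the outcome at each $k<\uk$.
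\item We omit the largest value of $k$ in their range. There a monopolist earns at most zero and, by their own tie-breaking rule, stays out.
\item The effect of risk on $\uk$ is weak in general. It is strict except when $\uk$ stays at an explicit lower bound. The same exception applies to the effect of network integration in their Proposition 3.
\end{enumerate}
All other assertions of the theorem are proved in full, under their standing condition on users and with liquidity and cost only continuous and strictly increasing. We use none of their lemmas. Their results on home bias and on more than two currencies are outside our scope.

The closest work is \citet{KP} itself, and we know of no other proof or correction of their theorem. From it we take the model, the solution of the users' game, the observation that an entrant's commitment does not depend on the incumbent's, and the plan of comparing deterrence with sharing. The link between equilibrium play and centrality is due to \citet{BCZ}, and \citet{BD} study the division of a resource between two activities on a network. Other theories of currency dominance include \citet{CKX} and \citet{AFS}.

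Our tools are classical. The three regimes are the accommodated, deterred and blockaded entry of \citet{Bain} and \citet{Dixit}; see \citet{FT} for network goods. That an incumbent will pay up to the gap between monopoly and duopoly returns is the logic of \citet{GN}. Sunk outlays are central to the theory of market structure in \citet{Sutton}, and the first half of our comparison is the revealed preference argument of \citet{Topkis} and \citet{MS}. Non-monotone entry is known in other settings, such as the spatial model of \citet{Gotz}.

Section \ref{sec:model} recalls the model and Section \ref{sec:eqm} solves it. Section \ref{sec:results} states the corrected theorem and gives the counterexamples. Section \ref{sec:conclusion} concludes, and the Appendix contains the proofs.

\section{A two-currency problem}
\label{sec:model}

The players are two issuers, $a$ and $b$, and users $N=\{1,\dots,n\}$. User $i$ has $m_i>0$ units of trade to settle, and $M\coloneqq\sum_i m_i$. The trade network is a nonnegative matrix $\bm w=[w_{ij}]$ with zero diagonal. Play proceeds in this order:
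\begin{enumerate}
\item[(i)] The incumbent $a$ picks a commitment level $e_a\in[0,1]$ or stays out, written $e_a=\emptyset$.
\item[(ii)] The challenger $b$ observes $e_a$ and picks $e_b\in[0,1]$ or $e_b=\emptyset$.
\item[(iii)] The users simultaneously allocate their trade. A currency that is offered alone receives all of it.
\end{enumerate}
When both currencies are offered, user $i$ chooses $x_{ia},x_{ib}\ge0$ with $x_{ia}+x_{ib}=m_i$ to minimize
\begin{equation}\label{eq:user}
\sum_{p\in\{a,b\}}\Big[\frac{\beta}{2}x_{ip}^2-x_{ip}\sum_{j}w_{ij}x_{jp}-f(e_p)x_{ip}\Big],
\end{equation}
where $\beta>0$ measures exchange rate risk. Throughout, the users are \emph{symmetric}: one liquidity function $f$ applies to all users and both currencies. Trade volumes and network positions may differ.

An issuer that stays out earns zero. An active issuer $p$ earns $X_p-kc(e_p)$, where $X_p\coloneqq\sum_i x_{ip}$ and $k\ge0$. We call $kc(e_p)$ its \emph{outlay}. The functions $f:[0,1]\to[0,\infty)$ and $c:[0,1]\to(0,\infty)$ are continuous and strictly increasing. \citet{KP} assume in addition that both are differentiable, that $f$ is concave and that $c$ is convex.

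We keep their two tie-breaking rules. An issuer is active only if it earns a strictly positive payoff, and among equally good commitment levels it takes the highest. Equilibrium means subgame perfect equilibrium obeying these rules, and stars denote its outcome.

\section{The equilibrium}
\label{sec:eqm}

\subsection{The users}

Let $r(\bm w)$ be the spectral radius of $\bm w$, and let $\bm\kappa\coloneqq\sum_{\ell\ge0}\beta^{-\ell}\bm w^\ell\bm1$ be the vector of Katz--Bonacich centralities. Every economy in this paper is assumed to satisfy
\begin{equation}\label{eq:standing}
\beta>r(\bm w)\qquad\text{and}\qquad \kappa_i\,[f(1)-f(0)]\le\beta m_i\quad\text{for all }i\in N.
\end{equation}
This is the standing condition $\beta\ge\underline\beta$ of \citet{KP}, under which the users' first-order conditions have a unique solution and that solution is nonnegative.\footnote{Their explicit bound $\beta\bm m\ge\bm w\bm m+[f(1)-f(0)]\bm1$ implies \eqref{eq:standing}. It gives $\bm w\bm m<\beta\bm m$ in every coordinate, so $r(\bm w)<\beta$. The second inequality follows on applying the nonnegative matrix $(\mathbb I-\bm w/\beta)^{-1}$.}

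\begin{lemma}\label{lem:users}
For any $e_a,e_b\in[0,1]$, the users' game has a unique Nash equilibrium. In it,
\begin{equation}\label{eq:share}
X_p=\frac M2+S\,[f(e_p)-f(e_{-p})]\in[0,M],
\qquad\text{where}\quad
S\coloneqq\frac12\sum_{\ell\ge0}\frac{\bm1^\top\bm w^\ell\bm1}{\beta^{\ell+1}}
\end{equation}
and $-p$ denotes the rival of $p$.
\end{lemma}

By Lemma \ref{lem:users}, risk and the network matter to the issuers only through the number $S>0$, the sensitivity of usage to liquidity. The series shows that $S$ is strictly decreasing in $\beta$, strictly increasing in each $w_{ij}$, and independent of $\bm m$.

\subsection{The issuers}

When both issuers are active, $p$ earns $M/2+[Sf(e_p)-kc(e_p)]-Sf(e_{-p})$. Let $\te$ be the largest maximizer of $Sf-kc$ on $[0,1]$. A challenger that enters against an active incumbent therefore chooses $\te$.

\begin{definition}\label{def:D}
A level $e\in[0,1]$ \emph{deters} if
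\begin{equation}\label{eq:deter}
S\,[f(e)-f(y)]\ge\frac M2-kc(y)\qquad\text{for all }y\in[0,1],
\end{equation}
and it is \emph{affordable} if
\begin{equation}\label{eq:afford}
kc(e)\le kc(\te)+\frac M2.
\end{equation}
Let $D=D(S,M)$ be the set of $k\ge0$ at which some affordable level deters.
\end{definition}

Condition \eqref{eq:deter} says that no entry level $y$ is profitable against $e$. Condition \eqref{eq:afford} says that the second half of the market pays for the extra outlay. The definition makes sense for all $S,M>0$, and it has three immediate consequences.
\begin{itemize}
\item[(F1)] Inequality \eqref{eq:deter} is tightest at $y=\te$, so only this case needs checking. In particular $\te$, which is always affordable, deters if and only if $kc(\te)\ge M/2$.
\item[(F2)] A deterring level $e$ has $kc(e)\ge M/2$, as we see by taking $y=e$.
\item[(F3)] A level $e$ deters if and only if
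\[
k\ge\delta(e)\coloneqq\max_{y\in[0,1]}\frac{M/2+S\,[f(y)-f(e)]}{c(y)}.
\]
The function $\delta$ is positive, continuous and strictly decreasing. Hence the deterring levels, if there are any, form an interval $[\he,1]$.
\end{itemize}

\begin{lemma}\label{lem:test}
Let $0\le k<M/c(0)$. An equilibrium exists and its outcome is unique. If $k\in D$, then $(e_a^*,e_b^*)=(\he,\emptyset)$ and $X_a^*=M$. If $k\notin D$, then $e_a^*=e_b^*=\te$ and $X_a^*=X_b^*=M/2$.
\end{lemma}

Lemma \ref{lem:test} is the test. It leaves only the shape of $D$ to be understood. To compare different values of $k$ we use the following condition:
\begin{equation}\label{eq:L}
f(e)=\phi(\log c(e))\quad\text{for some concave function $\phi$ on $[\log c(0),\log c(1)]$.}\tag{L}
\end{equation}
In words, successive percentage increases in the outlay buy weakly less liquidity. Condition \eqref{eq:L} holds if $f$ is concave and $c$ is log-convex, since $\phi=f\circ(\log c)^{-1}$ is then a composition of increasing concave functions. This covers the power functions $f$ and exponential functions $c$ used in the numerical examples of \citet{KP}.

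\begin{lemma}\label{lem:compare}
Fix $M$, $f$ and $c$, and consider two games with $0<S_1\le S_2$ and $0<k_1\le k_2$. If $k_1<k_2$, assume \eqref{eq:L}. Then
\begin{itemize}
\item[(i)] $k_1c(\te_1)\le k_2c(\te_2)$, and
\item[(ii)] $k_1\in D(S_1,M)$ implies $k_2\in D(S_2,M)$.
\end{itemize}
\end{lemma}

Lemma \ref{lem:compare} is the comparison. A larger $S$ makes each extra unit of outlay more effective. Under \eqref{eq:L} a larger $k$ does the same, because a given outlay then falls on a steeper part of $\phi$. In both cases sharing becomes more expensive and a spending lead becomes harder to challenge.

\section{Theoretical results}
\label{sec:results}

\subsection{The incumbent advantage}

Define the two thresholds by
\[
\uk\coloneqq\sup\{k\ge0:k\notin D\}\qquad\text{and}\qquad\bar k\coloneqq\delta(0).
\]

\begin{proposition}\label{prop:main}
Suppose that the users are symmetric, that $f$ and $c$ are continuous and strictly increasing, and that \eqref{eq:standing} holds. Then $0<\frac{M}{2c(1)}\le\uk<\bar k<\frac{M}{c(0)}$, and:
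\begin{itemize}
\item[(i)] If $\bar k\le k<M/c(0)$, then $e_a^*=0$, $e_b^*=\emptyset$, $X_a^*=M$ and $X_b^*=0$.
\item[(ii)] If $\uk\le k<\bar k$, then $0<e_a^*\le1$, $e_b^*=\emptyset$, $X_a^*=M$ and $X_b^*=0$.
\item[(iii)] If $0\le k<\uk$ and $k\notin D$, then $e_a^*=e_b^*\in[0,1]$ and $X_a^*=X_b^*=M/2$. Under \eqref{eq:L}, this covers every $k\in[0,\uk)$. Without \eqref{eq:L}, any remaining $k<\uk$ gives the outcome in (ii).
\end{itemize}
With or without \eqref{eq:L}, $\uk$ is strictly increasing in $M$ and nondecreasing in $\beta$.
\end{proposition}

Under \eqref{eq:L}, Proposition \ref{prop:main} gives the three regimes of \citet{KP}. More generally, whenever the regimes do occur in the stated order, uniqueness of the outcome forces the thresholds to be our $\uk$ and $\bar k$. The comparative statics therefore apply to every economy in which their thresholds exist.

They also include $k=M/c(0)$ in (i). At that point level $0$ deters and earns zero, while every higher level makes a loss. Thus (i) extends to the endpoint if the incumbent enters when indifferent, but not under the stated tie-breaking rule.

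\subsection{Network integration}

The next result adds the effect of the network. It also determines when the effect of $\beta$ is strict.

\begin{proposition}\label{prop:strict}
Consider two economies as in Proposition \ref{prop:main} with the same $\bm m$, $f$ and $c$. Suppose that $\bm w_2\ge\bm w_1$ entrywise, $\beta_2\le\beta_1$, and $(\bm w_2,\beta_2)\ne(\bm w_1,\beta_1)$. If $\uk_1>\frac{M}{2c(1)}$, then $\uk_2<\uk_1$. Otherwise $\uk_2=\uk_1=\frac{M}{2c(1)}$.
\end{proposition}

Proposition \ref{prop:strict} does not need \eqref{eq:L}. It says that closer trade ties strictly lower the threshold until it reaches its lower bound. Proposition 3 of \citet{KP} asserts a strict decrease without exception, but the exception does occur.

\textbf{Example 1}: Let $n=2$, $m_1=m_2=1$, $w_{12}=w_{21}=\omega$ and $f(e)=e$. Then $M=2$ and $S=1/(\beta-\omega)$, and \eqref{eq:standing} reads $\beta-\omega\ge1$. Take $c(e)=\exp(e/2)$, which satisfies \eqref{eq:L}, and suppose that $1\le\beta-\omega\le2$. At $k=1/c(1)$ we have $kc'(e)\le1/2\le S$ for all $e$. So $\te=1$, and $k\in D$ by (F1). By Lemma \ref{lem:compare} and (F2), $\uk=1/c(1)$ for all these values of $\beta$ and $\omega$.

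\subsection{The failure of a single threshold}

A rise in $k$ makes a given level more likely to deter but less likely to be affordable. Convexity of $c$ does not decide which effect prevails.

\textbf{Example 2}: Take the users of Example 1 with $\omega=1$ and $\beta=2$, so that $S=M/2=1$. Let $f(e)=e$ and $c(e)=(e+\frac12)^2$. All assumptions of \citet{KP} hold, including their explicit bound on $\beta$, and $M/c(0)=8$. Direct calculation gives the following values.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $k=2/3$ & $k=1$\\
\midrule
Maximizer $\te$ of $e-kc(e)$ & $1/4$ & $0$\\
Challenger's best entry payoff against $e_a$ & $7/8-e_a$ & $3/4-e_a$\\
Lowest deterring level $\he$ & $7/8$ & $3/4$\\
Incumbent's payoff from sharing, $1-kc(\te)$ & $60/96$ & $12/16$\\
Incumbent's payoff from deterring, $2-kc(\he)$ & $71/96$ & $7/16$\\
\midrule
Outcome $(e_a^*,e_b^*)$ & $(7/8,\emptyset)$ & $(0,0)$\\
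\bottomrule
\end{tabular}
\end{center}
There is one currency at the lower cost and two at the higher cost. No threshold can therefore have the properties stated in Lemma 3 or Proposition 1 of \citet{KP}. The incumbent's preference is strict in both columns, so the reversal survives a small increase in $\beta$.

The example also locates the gap in their argument. For $1/3\le k\le1$, the challenger breaks even at $e_a=\frac12+\frac1{4k}$. This number is at most $1$ if and only if $k\ge1/2$, and it satisfies \eqref{eq:afford} if and only if $k\le3/4$. The incumbent's preference thus switches to sharing after deterrence has become feasible. This is the case that the proof of their Lemma 3 claims to rule out.

The reversal is not special to quadratic costs.

\begin{proposition}\label{prop:sharp}
Take the users and the liquidity function of Example 2. For every $q>1$, there are $t>0$ and $0<k_1<k_2<M/c(0)$ such that, with $c(e)=(e+t)^q$, the incumbent is a monopolist at $k_1$ and the market is shared at $k_2$.
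\end{proposition}

A log-convex cost has $c^\rho$ convex for every $\rho>0$, whereas \citet{KP} assume this only for $\rho=1$. The cost in Proposition \ref{prop:sharp} has $c^\rho$ convex once $q\ge1/\rho$. Hence no fixed $\rho>0$, however small, can take the place of log-convexity.

\section{Conclusion}
\label{sec:conclusion}

With symmetric users, the contest between two issuers turns on whether some commitment is both deterring and affordable. Comparing games at equal outlays shows that lower risk and a more integrated network never destroy the incumbent's monopoly, whatever the curvature of liquidity and cost. A higher cost weight can destroy it. The prediction that cheaper liquidity provision favors a second currency is valid under \eqref{eq:L}, but it does not follow from concave liquidity and convex cost alone.

\clearpage
\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:users}]
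Put $d_i=x_{ia}-x_{ib}\in[-m_i,m_i]$ and $\gamma=[f(e_a)-f(e_b)]/\beta$. Up to terms that do not involve $d_i$, the cost \eqref{eq:user} equals $\frac\beta4\,[d_i-\gamma-(\bm w\bm d)_i/\beta]^2$. User $i$'s best response is thus the point of $[-m_i,m_i]$ nearest to $\gamma+(\bm w\bm d)_i/\beta$. The profile $\bm d=\gamma\bm\kappa$ is feasible by \eqref{eq:standing}, and it is an equilibrium because $\bm\kappa=\bm1+\bm w\bm\kappa/\beta$. Any two equilibria satisfy $|\bm d-\bm d'|\le(\bm w/\beta)|\bm d-\bm d'|$ entrywise. Iterating gives $\bm d=\bm d'$, since $\beta>r(\bm w)$. Summing $x_{ia}=(m_i+\gamma\kappa_i)/2$ over $i$ gives \eqref{eq:share}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
If $a$ stays out, it earns zero and $b$ takes the largest maximizer of $M-kc$. After a deterring level $b$ stays out, and after any other level $b$ chooses $\te$. Let $\pi=M/2-kc(\te)$. A deterring level $e$ earns $a$ the payoff $M-kc(e)$, which is at least $\pi$ if and only if $e$ is affordable. A non-deterring level $e$ earns
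\[
M/2+Sf(e)-kc(e)-Sf(\te)\le\pi,
\]
with equality if $e=\te$ and strict inequality if $e>\te$.

Suppose that $k\notin D$. Then $\te$ does not deter, so it earns $\pi$, and $\pi>0$ by (F1). No level earns more and every higher level earns less. Hence both issuers choose $\te$, and each obtains $M/2$.

Suppose that $k\in D$. Then the lowest deterring level $\he$ is affordable. It earns at least $\pi$, it earns more than any other deterring level, and it lies above all non-deterring levels. So $a$ chooses $\he$, provided that $kc(\he)<M$. If $kc(\te)<M/2$, this follows from \eqref{eq:afford}. If $M/2\le kc(\te)<M$, it holds because $\he\le\te$ by (F1). If $kc(\te)\ge M$, then entry at $\te$ never pays, since $X_b\le M$. In that case $\he=0$, and $kc(0)<M$ by assumption.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
In game $j$, identify each level with its outlay $z\in[k_jc(0),k_jc(1)]$, and put $R_j(z)=S_jf(c^{-1}(z/k_j))$. Then $z_j\coloneqq k_jc(\te_j)$ is the largest maximizer of $R_j(z)-z$. We have
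\begin{equation}\label{eq:key}
R_2(z)-R_2(v)\ge R_1(z)-R_1(v)\qquad\text{whenever } k_2c(0)\le v\le z\le k_1c(1).
\end{equation}
If $k_1=k_2$, this holds because $S_2\ge S_1$. If $k_1<k_2$, write $R_j(z)=S_j\phi(\log z-\log k_j)$ and use, in addition, that the increment of a concave function over an interval does not fall when the interval is shifted to the left.

(i) If $z_2<z_1$, then \eqref{eq:key} gives $R_2(z_1)-R_2(z_2)\ge R_1(z_1)-R_1(z_2)\ge z_1-z_2$. So $z_1$ is a larger maximizer than $z_2$ in game 2, a contradiction.

(ii) If $z_2\ge M/2$, we are done by (F1). Otherwise, let $z$ be an affordable deterring outlay in game 1. By (F2), $z\ge M/2>z_2$, so $z$ and $z_2$ are available in both games. By \eqref{eq:key} and by \eqref{eq:deter} in game 1,
\[
R_2(z)-R_2(z_2)\ge R_1(z)-R_1(z_2)\ge M/2-z_2 .
\]
Thus $z$ deters in game 2, by (F1). It is affordable there because $z\le z_1+M/2\le z_2+M/2$.
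\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{The bounds.} By (F2), $D$ contains no $k<M/(2c(1))$, so $\uk\ge M/(2c(1))$. The ratio defining $\delta(0)$ equals $M/(2c(0))$ at $y=0$, and by \eqref{eq:share} it is at most $M/c(y)<M/c(0)$ at $y>0$. The maximum is attained, so $\bar k<M/c(0)$. For $k\ge\bar k$, level $0$ is affordable and deters. Choose $\varepsilon\in(0,1]$ with $\bar k\,[c(\varepsilon)-c(0)]\le M/2$. For $\delta(\varepsilon)\le k\le\bar k$, level $\varepsilon$ is affordable and deters. Hence $\uk\le\delta(\varepsilon)<\bar k$.

\emph{The regimes.} We have $k\in D$ if and only if there is $(e,y)\in[0,1]^2$ such that $y$ maximizes $Sf-kc$, $k\ge\delta(e)$ and $kc(e)\le kc(y)+M/2$. These conditions are closed in $(k,e,y)$ and $[0,1]^2$ is compact, so $D$ is closed. Therefore $[\uk,\infty)\subseteq D$. Under \eqref{eq:L}, Lemma \ref{lem:compare}(ii) shows that $D$ contains every number above any of its points, so $D=[\uk,\infty)$. Finally, $\he=0$ if and only if $k\ge\bar k$, by (F3). Parts (i)--(iii) now follow from Lemma \ref{lem:test}.

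\emph{The comparative statics.} By Lemma \ref{lem:compare}(ii) with $k_1=k_2$, the set $D(S,M)$ expands with $S$. So $\uk(S,M)$ is nonincreasing in $S$, and hence nondecreasing in $\beta$. Multiplying $k$, $S$ and $M$ by one positive constant changes neither $\te$ nor conditions \eqref{eq:deter} and \eqref{eq:afford}. Thus
\[
\uk(S,M)=M\cdot\uk(S/M,1).
\]
The last factor is positive and nondecreasing in $M$, so $\uk$ is strictly increasing in $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
We have $S_2>S_1$, so $M/(2c(1))\le\uk_2\le\uk_1$ by the preceding proof. This settles the second case. Now let $k=\uk_1>M/(2c(1))$, and consider both games at this $k$. Let $e_1$ be the highest affordable level in game 1. It deters there because $k\in D(S_1,M)$, and
\[
kc(e_1)=\min\{kc(\te_1)+M/2,\;kc(1)\}>M/2 .
\]
By Lemma \ref{lem:compare}(i), the level $e_2=\max\{e_1,\te_2\}$ is affordable in game 2. Moreover,
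\[
S_2\,[f(e_2)-f(\te_2)]>M/2-kc(\te_2).
\]
Indeed, if $\te_2\ge e_1$, the left side is zero and the right side is negative. If $\te_2<e_1$, the left side exceeds $S_1[f(e_1)-f(\te_2)]$, which is at least the right side because $e_1$ deters in game 1. By (F1), $e_2$ satisfies \eqref{eq:deter} strictly for all $y$ in game 2, so $\delta_2(e_2)<k$.

Now lower $k$ in game 2. The level $\te$ depends only on $S/k$ and is nondecreasing in $S$ by Lemma \ref{lem:compare}(i), so it does not fall. The affordability condition $c(e_2)\le c(\te)+M/(2k)$ therefore continues to hold. Hence $D(S_2,M)$ contains $[\delta_2(e_2),\uk_1]$ as well as $[\uk_1,\infty)$, and $\uk_2\le\delta_2(e_2)<\uk_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The function $(1+s/q)^q-2-s$ is convex on $[0,\infty)$, equals $-1$ at $s=0$, and tends to infinity. Substituting $s=(1-z)/z$, we obtain $z_0\in(0,1)$ such that, for $z\in(0,1]$,
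\begin{equation}\label{eq:power}
z\Big(1+\frac{1-z}{qz}\Big)^q\le z+1\quad\Longleftrightarrow\quad z\ge z_0 .
\end{equation}
Set $t=(q-\frac12)z_0$. For $y\in[0,1]$ and $k=1/c'(y)$, we have $\te=y$, with outlay $z=(y+t)/q$. By (F1), a level deters if and only if it is at least $y+1-z$. If $y\le z\le1$, this level lies in $[0,1]$, and the left inequality in \eqref{eq:power} says exactly that it is affordable.

At $k_2=1/c'(0)$ we have $y=0<z<z_0$, so $k_2\notin D$. At $k_1=1/c'(z_0)<k_2$ we have $z>z_0=y$. Then $k_1\in D$, by \eqref{eq:power} if $z\le1$ and by (F1) otherwise. Since $k_2c(0)=t/q<M$, Lemma \ref{lem:test} applies at both values.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2026)]{AFS}
\textsc{Abadi, J., J. Fern\'andez-Villaverde, and D. Sanches} (2026): ``International Currency Dominance,'' Working Paper 26-21, Federal Reserve Bank of Philadelphia.

\bibitem[Bain(1956)]{Bain}
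\textsc{Bain, J. S.} (1956): \emph{Barriers to New Competition}, Harvard University Press.

\bibitem[Ballester et~al.(2006)]{BCZ}
\textsc{Ballester, C., A. Calv\'o-Armengol, and Y. Zenou} (2006): ``Who's Who in Networks. Wanted: The Key Player,'' \emph{Econometrica}, 74, 1403--1417.

\bibitem[Belhaj and Dero\"{\i}an(2014)]{BD}
\textsc{Belhaj, M. and F. Dero\"{\i}an} (2014): ``Competing Activities in Social Networks,'' \emph{The B.E. Journal of Economic Analysis \& Policy}, 14(4).

\bibitem[Coppola et~al.(2023)]{CKX}
\textsc{Coppola, A., A. Krishnamurthy, and C. Xu} (2023): ``Liquidity, Debt Denomination, and Currency Dominance,'' NBER Working Paper 30984.

\bibitem[Dixit(1979)]{Dixit}
\textsc{Dixit, A.} (1979): ``A Model of Duopoly Suggesting a Theory of Entry Barriers,'' \emph{Bell Journal of Economics}, 10, 20--32.

\bibitem[Fudenberg and Tirole(2000)]{FT}
\textsc{Fudenberg, D. and J. Tirole} (2000): ``Pricing a Network Good to Deter Entry,'' \emph{Journal of Industrial Economics}, 48, 373--390.

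\bibitem[Gilbert and Newbery(1982)]{GN}
\textsc{Gilbert, R. J. and D. M. G. Newbery} (1982): ``Preemptive Patenting and the Persistence of Monopoly,'' \emph{American Economic Review}, 72, 514--526.

\bibitem[G\"otz(2002)]{Gotz}
\textsc{G\"otz, G.} (2002): ``Spatial Competition, Sequential Entry, and Technology Choice,'' Working Paper 0215, Department of Economics, University of Vienna.

\bibitem[Kikuchi and Pham(2025)]{KP}
\textsc{Kikuchi, T. and L. Pham} (2025): ``Trade Networks and the Rise of a Dominant Currency,'' arXiv:2505.22080, version dated July 30, 2025.

\bibitem[Milgrom and Shannon(1994)]{MS}
\textsc{Milgrom, P. and C. Shannon} (1994): ``Monotone Comparative Statics,'' \emph{Econometrica}, 62, 157--180.

\bibitem[Sutton(1991)]{Sutton}
\textsc{Sutton, J.} (1991): \emph{Sunk Costs and Market Structure}, MIT Press.

\bibitem[Topkis(1978)]{Topkis}
\textsc{Topkis, D. M.} (1978): ``Minimizing a Submodular Function on a Lattice,'' \emph{Operations Research}, 26, 305--321.

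\end{thebibliography}

\end{document}
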